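# Tree routing for the concave VPN problem by collapsing balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini, Oriolo, Sanità, and Theis [SIAM J. Discrete Math., 24 (2010), pp. 1080–1090] proved that two problems on undirected graphs with non-negative edge costs always have an optimal solution supported on a tree. The first is symmetric virtual private network design with a concave nondecreasing cost function. The second is single-source routing with a concave axis-symmetric cost function. In both, the function is non-negative and vanishes at zero. Their proof relies on the VPN theorem of Goyal, Olver, and Shepherd. We give a short proof of both results that assumes neither the VPN theorem nor any theorem on flows, cuts, or polyhedra. Its one new step is to collapse a shortest-path ball onto its center.

**Key words.** network design, tree routing, concave cost, T-join

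**AMS subject classifications.** 90C27, 68M10

## 1. Introduction

Throughout, $G=(V,E)$ is a finite connected undirected graph with edge costs $c\in\mathbb{Q}_+^E$ and vertex weights $b\in\mathbb{Z}_+^V$. The *terminals* are the vertices of positive weight. They form a nonempty set $W$, and their total weight is $B$.

In the *concave symmetric virtual private network design* (csVPN) problem, non-negative rational demands $d_{uv}$ on the unordered pairs of distinct terminals are *valid* if $\sum_{v} d_{uv}\le b_u$ for every $u\in W$. A *feasible network* $(\mathcal P,\gamma)$ consists of a $u$–$v$ path $P_{uv}$ for every such pair and rational capacities $\gamma_e\in[0,B]$ with
$$\gamma_e\ \ge \sum_{\{u,v\}:\,e\in P_{uv}} d_{uv}\qquad\text{for all } e\in E \text{ and all valid demands.}$$
The goal is to minimize $\sum_e c_e f(\gamma_e)$, where $f:[0,B]\to\mathbb{R}_+$ is concave and nondecreasing, and $f(0)=0$. The case $f(x)=x$ is called sVPN.

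In the *axis-symmetric concave routing* (sCR) problem, a root $r\in W$ is given. A *routing* $\mathcal P$ consists of a simple $r$–$v$ path $P_v$ for every terminal $v$, where $P_r$ has no edges. It puts the load
$$x_e(\mathcal P):=\sum_{v\in W:\,e\in P_v} b_v$$
on edge $e$. The goal is to minimize $\sum_e c_e h(x_e(\mathcal P))$, where $h:[0,B]\to\mathbb{R}_+$ is concave, $h(0)=0$, and $h(B-x)=h(x)$ for all $x$. *Pyramidal routing* (PR) is the case in which $h$ is
$$p(x):=\min\{x,B-x\}.$$

A *tree solution* is one whose paths together form a tree and, for csVPN, whose capacity vector is supported on that tree. A problem has the *tree routing property* if each of its instances has an optimal solution of this kind.

### 1.1. Previous work

Optimal tree solutions for sVPN were studied by Fingerhut, Suri, and Turner [1] and by Gupta et al. [6]. The tree routing property for sVPN was first proved on cycles [7]. Grandoni et al. [5] reduced it to the same property for PR, which Goyal, Olver, and Shepherd [4] then established on all graphs.

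The proof in [4] takes the symmetric difference of each path with the set of heavily loaded edges, and so reduces PR to an inequality about $T$-joins. That inequality is proved in two stages. First, an uncrossing argument finds a vertex that satisfies a cut condition for all vertex sets simultaneously. Then the max-flow min-cut theorem routes all terminals to that vertex. A shorter treatment, due to Sebő, uses the theory of minimum $T$-cuts and Gomory–Hu trees [3, 9]. (The descriptions in this paragraph, and the attribution to Sebő, are from memory.)

Fiorini, Oriolo, Sanità, and Theis [2] proved the tree routing property for sCR and csVPN. They reduce to unit weights and transfer the result of [4] by comparing the extreme points of two polyhedra. They also report a later proof for csVPN that does not cover sCR. The polyhedral step can be replaced by the standard device of bounding a concave function by a supporting line. The real difficulty therefore lies in the $T$-join inequality, and a simpler proof has to simplify that step.

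### 1.2. Our contribution

We prove from first principles that sCR and csVPN, as defined above, have the tree routing property. This includes PR and sVPN. The approximation algorithms of [2] are not discussed here.

What is new is the proof of the $T$-join inequality (Lemma 2.3). We do not search for a vertex that satisfies all cut conditions. We take *any* vertex of $T$, consider only the balls around it, and collapse the best ball onto its center. By the triangle inequality, this does not increase the cost. By parity, it either finishes the proof or makes $T$ smaller. The balls form a chain, so nothing has to be uncrossed, and no flow or cut tree is needed. We also work directly with arbitrary $b$, without a reduction to unit weights.

The remaining ideas are borrowed. Lemma 2.1 is the reduction of [2], and its averaging argument is a weighted variant of [5, Lemma 3], which extends [6, Theorem 3.2]. The passage to $T$-joins, the inequality itself, and the use of parity across a cut come from [4]. Choosing a radius with a small boundary is familiar from region growing [8], and the collapse resembles the cone construction of geometric measure theory.

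### 1.3. Outline

Section 2.1 reduces csVPN to sCR. Section 2.2 proves the $T$-join inequality and deduces the tree routing property for both problems.

## 2. The tree routing property

### 2.1. From csVPN to sCR

If $f$ is the cost function of a csVPN instance, then $h:=f\circ p$ is concave, axis-symmetric, and zero at $0$. It is thus a cost function for sCR.

**Lemma 2.1.** *Consider a csVPN instance, and measure the cost of routings with $h=f\circ p$.*

(i) *For every feasible network there is a routing, from some root $r\in W$, that costs no more.*

(ii) *For every tree routing there is a tree solution of csVPN with the same cost.*

*Proof.* (i) Let $(\mathcal P,\gamma)$ be feasible. For $u\in W$, let $\mathcal P_u$ be the routing from $u$ along the paths $P_{uv}$. Fix an edge $e$, write $u\sim v$ if $e\in P_{uv}$, and put $n_u:=x_e(\mathcal P_u)=\sum_{v\sim u}b_v$. Define
$$d_{uv}:=\frac{b_ub_v}{\max\{n_u,n_v\}}\quad\text{if }u\sim v,\qquad d_{uv}:=0\quad\text{otherwise.}$$
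These demands are valid, because $d_{uv}\le b_ub_v/n_u$ whenever $u\sim v$. If $u\sim v$ and, say, $n_u\ge n_v$, then
$$\frac{p(n_u)}{n_u}+\frac{p(n_v)}{n_v}\ \le\ \frac{B-n_u}{n_u}+1\ =\ \frac{B}{\max\{n_u,n_v\}}.$$
Multiplying by $b_ub_v$ and summing over the unordered pairs with $u\sim v$ gives
$$\sum_{u\in W}b_u\,p(n_u)\ \le\ B\sum_{\{u,v\}:\,u\sim v}d_{uv}\ \le\ B\gamma_e .$$
As $f$ is nondecreasing and concave, it follows that
$$f(\gamma_e)\ \ge\ \sum_{u\in W}\frac{b_u}{B}\,h(x_e(\mathcal P_u)).$$
Multiply by $c_e$ and sum over $e$. The network then costs at least a weighted average of the costs of the routings $\mathcal P_u$, so one of them is as required.

(ii) Let the paths of a routing $\mathcal Q$ form a tree $S$. Join each pair of terminals along $S$, and put $\gamma_e:=p(x_e(\mathcal Q))$. An edge $e$ of $S$ separates the terminals into two nonempty groups, of weights $x_e(\mathcal Q)$ and $B-x_e(\mathcal Q)$. Every demand using $e$ has one end in each group, so valid demands put at most $\gamma_e$ on $e$. The network is therefore feasible, its support is $S$, and its cost is $\sum_e c_eh(x_e(\mathcal Q))$. ∎

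### 2.2. Proof of the tree routing property for sCR

**Theorem 2.2.** *Every sCR instance has an optimal solution that is a tree solution.*

We will turn a routing into a family of $T$-joins and compare that family with a shortest-path tree.

Given lengths $\ell\in\mathbb{R}_+^E$, let $\operatorname{dist}$ denote shortest-path distance in $G$. A *multigraph* will mean a finite multiset $J$ of unordered pairs of vertices, called its edges. These need not be edges of $G$. Loops are allowed and contribute $2$ to the degree. We write $\operatorname{odd}(J)$ for the set of vertices of odd degree in $J$, and
$$\operatorname{len}(J):=\sum_{yz\in J}\operatorname{dist}(y,z).$$
The indicator function of $X\subseteq V$ is denoted by $\chi^X$.

**Lemma 2.3.** *Let $\ell\in\mathbb{R}_+^E$ and $T\subseteq V$. For each $v\in W$, let $J_v$ be a multigraph with $\operatorname{odd}(J_v)=T\,\triangle\,\{v\}$. Then*
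$$\min_{u\in T}\ \sum_{v\in W}b_v\operatorname{dist}(u,v)\ \le\ \sum_{v\in W}b_v\operatorname{len}(J_v).$$

*Proof.* We use induction on $|T|$. Since $|\operatorname{odd}(J_v)|$ is even, $|T|$ is odd. Pick any $u\in T$, put $\pi(y):=\operatorname{dist}(u,y)$, and consider the balls $X_t:=\{y\in V:\pi(y)\le t\}$ for $t\ge0$. Write every edge of every $J_v$ as $yz$ with $\pi(y)\le\pi(z)$. Define a linear functional on functions $w:V\to\mathbb{R}$ by
$$L(w):=\sum_{v\in W}b_v\Big(w(v)+\sum_{yz\in J_v}\big(w(y)-w(z)\big)\Big).$$
For a ball $X$, this reads
$$L(\chi^X)=\sum_{v\in W}b_v\Big(\chi^X(v)+\#\{\text{edges of }J_v\text{ with exactly one end in }X\}\Big).\tag{2.1}$$
In particular, $L(\chi^V)=B$. Choose a ball $X=X_\rho$ minimizing $L(\chi^X)$, and take $X=V$ if $V$ is a minimizer.

Now collapse $X$ onto $u$. Let $\varphi:V\to V$ send $X$ to $u$ and fix all other vertices. Obtain $J'_v$ from $J_v$ by replacing each edge $yz$ with $\varphi(y)\varphi(z)$ and then adding the edge $v\,\varphi(v)$.

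*The total length does not increase.* Let $\sigma(y):=\operatorname{dist}(y,\varphi(y))$, which is $\pi(y)$ on $X$ and $0$ elsewhere. Every edge $yz$ of $J_v$ satisfies
$$\operatorname{dist}(\varphi(y),\varphi(z))\ \le\ \operatorname{dist}(y,z)+\sigma(y)-\sigma(z).$$
Indeed, if $y\notin X$, then $z\notin X$ and equality holds. If $y\in X$, the left-hand side is $\pi(z)-\sigma(z)$, and the claim is the triangle inequality $\pi(z)\le\operatorname{dist}(y,z)+\pi(y)$.

The added edge has length $\sigma(v)$, so the weighted total length grows by at most $L(\sigma)$. Pointwise, $\sigma=\int_0^\rho(\chi^X-\chi^{X_t})\,dt$. By linearity and the choice of $X$,
$$\sum_{v\in W}b_v\big(\operatorname{len}(J'_v)-\operatorname{len}(J_v)\big)\ \le\ L(\sigma)\ =\ \int_0^\rho\big(L(\chi^X)-L(\chi^{X_t})\big)\,dt\ \le\ 0.\tag{2.2}$$

*Either we are done, or $T$ shrinks.* If $X=V$, then $J'_v$ consists of the edge $vu$ and loops, and (2.2) proves the lemma.

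Otherwise $L(\chi^X)<B$. By (2.1), some terminal $v_0$ lies outside $X$ and has no edge of $J_{v_0}$ leaving $X$. Hence $X$ contains an even number of vertices of $\operatorname{odd}(J_{v_0})$, which means that $|T\cap X|$ is even.

Let $v$ be any terminal. Applying $\varphi$ to $J_v$ preserves the degrees outside $X$ and gives $u$ the sum of the degrees in $X$. As $|T\cap X|$ is even, this sum is odd exactly when $v\in X$. The odd-degree vertices thus become $(T\setminus X)\,\triangle\,\{\varphi(v)\}$, and after adding the edge $v\,\varphi(v)$ we have
$$\operatorname{odd}(J'_v)=(T\setminus X)\,\triangle\,\{v\}.$$
Since $u\in T\cap X$, the induction hypothesis applies to $T\setminus X$ and the multigraphs $J'_v$. Together with (2.2), it proves the lemma. ∎

*Proof of Theorem 2.2.* Let $\mathcal P$ be an optimal routing, and put $k_e:=p(x_e(\mathcal P))$. Each $k_e$ is an integer in $[0,B/2]$, and $h(k_e)=h(x_e(\mathcal P))$.

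We first choose the lengths. Put $s_e:=h(k_e+1)-h(k_e)$ if $k_e<B/2$, and $s_e:=0$ if $k_e=B/2$. Then $s_e\ge0$ and
$$h(k)\ \le\ h(k_e)+s_e(k-k_e)\qquad\text{for all integers }0\le k\le B.\tag{2.3}$$
In the first case, (2.3) is concavity, and $s_e\ge0$ because $k_e+1$ lies between $k_e$ and $B-k_e$, where $h$ takes equal values. In the second case, (2.3) says that the concave symmetric function $h$ is largest at $B/2$. Set $\ell_e:=c_es_e$.

Next, regard paths as edge sets and define
$$H:=\{e\in E: x_e(\mathcal P)>B/2\},\qquad J_v:=P_v\,\triangle\,H,\qquad T:=\operatorname{odd}(H)\,\triangle\,\{r\}.$$
Then $\operatorname{odd}(J_v)=T\,\triangle\,\{v\}$ for all $v\in W$, including $r$. The terminals $v$ with $e\in J_v$ have total weight $B-x_e(\mathcal P)$ if $e\in H$, and $x_e(\mathcal P)$ otherwise. In both cases this weight is $k_e$. Since $\operatorname{dist}(y,z)\le\ell_{yz}$ for $yz\in E$, Lemma 2.3 gives a vertex $u$ with
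$$\sum_{v\in W}b_v\operatorname{dist}(u,v)\ \le\ \sum_{e\in E}\ell_ek_e.\tag{2.4}$$

Let $S$ be a spanning shortest-path tree rooted at $u$. Let $q_e$ be the total weight of the terminals whose path to $u$ in $S$ uses $e$. The left-hand side of (2.4) equals $\sum_e\ell_eq_e$. Hence (2.3) and (2.4) give
$$\sum_{e\in E}c_eh(q_e)\ \le\ \sum_{e\in E}c_eh(k_e)+\sum_{e\in E}\ell_e(q_e-k_e)\ \le\ \sum_{e\in E}c_eh(x_e(\mathcal P)).$$

Finally, route every terminal from $r$ along $S$. Each edge $e$ receives load $q_e$ or $B-q_e$, so by symmetry this tree routing costs $\sum_ec_eh(q_e)$. It is therefore optimal. ∎

**Corollary 2.4.** *Every csVPN instance has an optimal solution that is a tree solution.*

*Proof.* Start from any feasible network and apply Lemma 2.1(i), Theorem 2.2, and Lemma 2.1(ii) in turn. The result is a tree solution that costs no more. Lemma 2.1(ii) produces only finitely many networks, so the cheapest of them is optimal. ∎

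*Remark.* The cost functions are used only one edge at a time. The proofs therefore also cover the extension noted in [2], in which each edge has its own function $f_e$ or $h_e$ satisfying the assumptions of section 1.
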